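\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Divergence and resummation of the finite-size expansion
in extreme statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study to all orders the renormalization group expansion of the
distribution of the maximum of $N$ independent, identically distributed
variables along the marginal direction of the Fisher-Tippett-Gumbel fixed
point. The parent density is assumed to satisfy an analyticity condition
at the upper end of its support, which holds for the Gaussian, the
lognormal and all nonlinear polynomial potentials. We prove that the
expansion converges if and only if finitely many contour integrals of the
density vanish. If they do not, no analytic one-parameter family of
distributions approximates the maximum to all logarithmic orders, whatever
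the norming constants. Along an infinite sequence of orders the terms of
the divergent series then tend to a universal shape, given by the
\emph{unstable} eigenfunction of index $+1$ with its marginal component
removed. The series is Borel summable, and its sum differs from the exact
result by a universal correction of order $1/N$. For the Gaussian parent
the divergence follows from the normalization of probability. We find its
exact large-order asymptote, and show that the best truncation has an
error of order $\sqrt{\ln N}/N$ on bounded intervals.
\end{abstract}

\maketitle

\section{Introduction}

The universal laws of extreme value statistics (EVS) are limit laws, while
the samples to which they are applied are finite. The difference matters
most in the Fisher-Tippett-Gumbel (FTG) class \cite{FT}. For the maximum of
$N$ Gaussian variables, no choice of norming constants brings the error of
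the limit law below the order $1/\ln N$ \cite{Hall}, and fitting the shape
parameter as well only lowers it to $1/\ln^2N$ \cite{Cohen}. This has
motivated a general second-order theory \cite{dHR}, the calculation of
further terms for particular parents \cite{Nair,ZBK}, and the use of
nonlinear changes of variable \cite{Shekhawat}.

Gy\"orgyi, Moloney, Ozog\'any, R\'acz and Droz \cite{G08,G10} explained
the slow convergence by a renormalization group (RG) argument, developed
further in \cite{BG,Calvo}. The linearized RG has eigenfunctions labeled by
an index $\gamma'$, whose amplitudes scale as $N^{\gamma'}$. Logarithmic
corrections come from the marginal one, $\gamma'=0$. In Ref.~\cite{G10} the
typical parent is described as being attracted to an invariant manifold that
is analytic in the marginal amplitude $\epsilon$. The manifold is computed
there to second order, and higher orders are left for future work. For the
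parents $1-e^{-z^\delta}$ all logarithmic orders do sum to a closed form
\cite{G08}. Ref.~\cite{G10} also examines the unstable eigenfunctions,
$\gamma'>0$, which carry a distribution away from the fixed point and cannot
be finite-size corrections.

Here we ask whether the analytic manifold exists. In other words, does the
RG expansion converge, and what do its high orders look like? To our
knowledge this has not been studied. We answer the question for the parents
``of analytic type'' defined in Sec.~\ref{S:class}. The manifold exists
exactly when certain periods of the parent density vanish. For a density that
is a polynomial times the exponential of a polynomial, this means that the
integrated distribution is elementary, which is never so if the formula
holds on the whole real line. In every divergent case, the high orders are
governed by the unstable eigenfunction with $\gamma'=1$, at least along a
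subsequence. Thus a direction in which the flow leaves the fixed point
limits the accuracy with which the approach to it can be expanded. The
finite-order results of \cite{G10} are not affected.

Our tools come from the theory of divergent series: dispersion relations for
large orders \cite{BW}, Borel summation \cite{Balser}, and the analysis of
saddle-node singularities through their Stokes constants \cite{MR}. The
divergence of the asymptotic series of the Gaussian tail is of course
classical \cite{Dingle}. It does not settle the question by itself, because
$\epsilon$ and the norming constants are given by divergent series too, and
one has to show that the divergences cannot cancel.

Section~\ref{S:class} recalls the RG notation and defines the class of
parents. The expansion is constructed to all orders in Sec.~\ref{S:exp}. The
criterion of convergence and the shape of the high orders are derived in
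Sec.~\ref{S:conv}, which ends with examples. Resummation and optimal
truncation are the subject of Sec.~\ref{S:sum}, and Sec.~\ref{S:end}
contains the conclusion. Each derivation is followed by a theorem recording
what it proves.

\section{Renormalization group and the class of parents}
\label{S:class}

\subsection{Standardization and eigenfunctions}

Write the integrated parent distribution as $\mu=\exp(-e^{-g})$, and treat
$N$ as a continuous variable. Following \cite{G10} we set $g(b_N)=\ln N$ and
$a_N=1/g'(b_N)$, so that
\begin{equation}
\mu^N(a_Nx+b_N)=\exp\bigl(-e^{-g_N(x)}\bigr),\qquad
g_N(x)=g(a_Nx+b_N)-\ln N .
\end{equation}
The RG trajectory is $N\mapsto g_N$, and the FTG fixed point is the function
$x$. We have $g_N(0)=0$ and $g_N'(0)=1$. The perturbation parameter and its
flow are given by
\begin{equation}
\epsilon_N=-g_N''(0)=-\frac{g''(b_N)}{g'(b_N)^2},\qquad
\frac{d\epsilon_N}{d\ln N}=2\epsilon_N^2-g_N'''(0),
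\label{eq:flow}
\end{equation}
where the second relation follows by differentiating the first.

The eigenfunctions at the FTG point are
$(1+\gamma'x-e^{\gamma'x})/\gamma'^2$. We need those with $\gamma'=0$ and
$\gamma'=\pm1$,
\begin{equation}
\psi_0(x)=-x^2/2,\qquad \psi_\pm(x)=1\pm x-e^{\pm x}.
\end{equation}
Since $\epsilon_N$ is the expansion parameter, every correction beyond the
first has zero curvature at the origin. The eigenfunctions $\psi_\pm$
therefore appear with their marginal component removed, as
\begin{equation}
\chi_\pm(x)=\psi_\pm(x)-\psi_0(x)=1\pm x+x^2/2-e^{\pm x}.
\end{equation}
Note that $\chi_+'''(0)=-1$ and that $\chi_+(x)\neq0$ for real $x\neq0$.
Throughout, $X>0$ is fixed but arbitrary, and estimates of functions of $x$
are uniform in the complex disc $|x|\le X$.

\subsection{Parents of analytic type}

Let $z^*\le\infty$ be the upper end of the support. Suppose that on some
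interval $(z_0,z^*)$ the tail is
$\bar\mu(z)=1-\mu(z)=\int_z^{z^*}\rho$, where $\rho=e^{-V}$ with $V$ smooth
and $V'>0$. We call the parent \emph{of analytic type}, with rank
$m\in\{1,2,\dots\}$, if there is a smooth positive function $w(z)$, tending
to zero as $z\to z^*$, such that
\begin{equation}
\frac{dw}{dV}=-w^{m+1}\omega(w),\qquad \frac{V''}{V'^2}=U(w).
\label{eq:class}
\end{equation}
Here $\omega$ and $U$ are real analytic at $w=0$, with $\omega(0)>0$,
$U(0)=0$ and $U\not\equiv0$. We fix one such coordinate $w$ and write
\begin{equation}
U(w)=-\varsigma\,(uw)^n[1+O(w)],\qquad \varsigma=\pm1,\quad u>0,\quad n\ge1.
\label{eq:U}
\end{equation}

The main example is $V'=z^{\delta-1}W(w)$ with $w=z^{-\delta/m}$, where
$\delta>0$, $W$ is analytic at $0$, and $W(0)>0$. Then
\begin{equation}
\omega=\frac{\delta}{mW},\qquad
U=\frac{w^m}{W^2}\Bigl[(\delta-1)W-\frac{\delta}{m}\,wW'\Bigr].
\end{equation}
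Only the purely exponential density, for which $U\equiv0$, has to be
excluded. With $m=1$ this covers the densities proportional to
$z^{\lambda}e^{-Az^\delta}$ and the tails $Bz^{-\theta}e^{-Az^\delta}$. With
$\delta=m=\deg Q$ it covers $\rho=Re^{-Q}$ for polynomials $R$ and $Q$. The
standard lognormal parent is also of analytic type, with $w=1/\ln z$, $m=2$,
$\omega=1/(1+w)$ and $U=-w/(1+w)^2$.

We shall often use
\begin{equation}
H=V'e^{V},\qquad L=\ln H,\qquad \frac{dL}{dV}=1+U,\qquad
\rho\,dz=\frac{dV}{H}.
\end{equation}
By \eqref{eq:class}, $V$, $L$ and $H$ continue analytically in $w$ to the
universal cover of a small punctured disc. In any sector of bounded argument,
$L\simeq Aw^{-m}$ as $w\to0$, with $A=1/[m\omega(0)]$. Here and below,
$\simeq$ means that the ratio of the two sides tends to one, and $\sim$
denotes a full asymptotic expansion.

\section{Expansion to all orders}
\label{S:exp}

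\subsection{Reduction to two parameters}

We first work with $\bar\mu$ in place of $-\ln\mu$, and restore the
difference in Sec.~\ref{S:size}. The scale parameter is then
$a=\bar\mu/\rho$, and the perturbation parameter is
\begin{equation}
\eta=\frac{da}{dz}=aV'-1=H\bar\mu-1 .
\end{equation}
Differentiation gives the linear equation
\begin{equation}
\frac{d\eta}{dL}=\eta+\frac{U}{1+U}.
\label{eq:ode}
\end{equation}
The operator $d/dL$ raises the order in $w$ by $m$. Hence \eqref{eq:ode} has
a unique formal power series solution $\hat\eta(w)$, and
$\hat\eta=-U+O(w^{n+1})$.

The rescaled tail is determined by $w$ and $\eta$. Indeed, by
\eqref{eq:class}, the functions $p(y)=V(z+ay)-V(z)$ and
$\tilde w(y)=w(z+ay)$ solve
\begin{equation}
p''=p'^2\,U(\tilde w),\qquad
\tilde w'=-p'\,\tilde w^{m+1}\omega(\tilde w),\qquad
p(0)=0,\quad p'(0)=1+\eta,\quad \tilde w(0)=w,
\label{eq:p}
\end{equation}
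and
\begin{equation}
\frac{\bar\mu(z+ax)}{\bar\mu(z)}=1-\int_0^xe^{-p(y)}dy
\equiv e^{-G(x;w,\eta)}.
\label{eq:G}
\end{equation}
Let us regard $w$ and $\eta$ in \eqref{eq:p} and \eqref{eq:G} as independent
complex parameters. At $w=\eta=0$ we have $p=y$ and $G=x$. By analytic
dependence on initial data, $G$ is holomorphic for $|x|\le X$ and small
$(w,\eta)$. Also $\partial_x^2G=-\eta$ at $x=0$.

From \eqref{eq:p} we get $\tilde w=w+O(w^2)$, and then
\[
p(y)=(1+\eta)y+\tfrac12(1+\eta)^2U(w)y^2+O(w^{n+1}).
\]
Insert this in \eqref{eq:G}, and use
$e^x\int_0^xye^{-y}dy=-\psi_+(x)$ and
$\frac12e^x\int_0^xy^2e^{-y}dy=-\chi_+(x)$. The result is
\begin{equation}
G(x;w,\eta)=G(x;0,\eta)+U(w)\chi_+(x)+w^nE(x;w,\eta),\qquad
G(x;0,\eta)=x+\eta\,\psi_+(x)+O(\eta^2),
\label{eq:Gexp}
\end{equation}
where $E$ is holomorphic and $E(x;0,0)=0$. In particular,
\begin{equation}
\partial_\eta G=\psi_++O(|w|+|\eta|),\qquad
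\partial_wG=U'(w)\bigl[\chi_++O(|w|+|\eta|)\bigr].
\label{eq:Gder}
\end{equation}
The unstable eigenfunction has a simple meaning here. Changing $\eta$ at
fixed $w$ amounts to adding a constant to the tail $\bar\mu$, and relative to
$\bar\mu(b_N)\simeq1/N$ such a constant grows as $N$.

\subsection{Solutions in complex sectors}

Denote by $\infty_j$ the limit $w\to0$ along the ray $\arg w=2\pi j/m$, on
which $H$ grows exponentially. The functions
\begin{equation}
\eta_j(w)=H(w)\int_w^{\infty_j}\frac{dV}{H}-1
=\int_L^{+\infty}\frac{e^{L-L'}}{1+U}\,dL'-1
\end{equation}
solve \eqref{eq:ode}, and $\eta_0$ is the solution that belongs to the
parent. Two solutions differ by a multiple of $H$, so $\eta_j$ is the only
one that stays bounded at $\infty_j$. Since \eqref{eq:ode} is single-valued
in $w$, it follows that $\eta_m(e^{2\pi i}w)=\eta_0(w)$. Furthermore,
\begin{equation}
\eta_{j+1}-\eta_j=c_jH,\qquad c_j=\int_{\infty_j}^{\infty_{j+1}}\rho\,dz .
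\label{eq:per}
\end{equation}
We call $c_0,\dots,c_{m-1}$ the \emph{periods} of the parent.

In every closed subsector of $|\arg w-2\pi j/m|<3\pi/(2m)$ we have
$\eta_j\sim\hat\eta$. To see this, use $L$ as the coordinate, so that
$|\arg L|\le3\pi/2-2\vartheta$ for some $\vartheta>0$. Let $\hat\eta_K$ be
the sum of the terms of $\hat\eta$ of order below $K$. Its residual
$r_K=d\hat\eta_K/dL-\hat\eta_K-U/(1+U)$ is $O(w^K)$, and
\[
\eta_j-\hat\eta_K=\int_L^{+\infty}e^{L-L'}r_K\,dL',
\]
because both sides solve the same equation and are bounded at $\infty_j$. The
path can be taken as a ray with $|\arg(L'-L)|\le\pi/2-\vartheta$ on which
$|L'|\ge|L|\sin\vartheta$. The integral is thus $O(w^K)$, as claimed. By
Cauchy's estimate the expansion can be differentiated, so
\begin{equation}
\eta_j'(w)=-U'(w)[1+O(w)].
\label{eq:etader}
\end{equation}

We now trade $w$ for the perturbation parameter, written as
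$\eta=\varsigma t^n$. The map
$w\mapsto t=(\varsigma\eta_j)^{1/n}=uw[1+O(w)]$ has a holomorphic inverse
$w_j(t)$ for small $t$ with $|\arg t-2\pi j/m|\le5\pi/(4m)$. Each $w_j$ is
asymptotic to the formal inverse $\hat w(t)=t/u+\dots$ of
$(\varsigma\hat\eta)^{1/n}$. Therefore
\begin{equation}
G_j(x;t)\equiv G\bigl(x;w_j(t),\varsigma t^n\bigr)\ \sim\
\hat G(x;t)\equiv G\bigl(x;\hat w(t),\varsigma t^n\bigr)
=x+\sum_{k\ge n}\varphi_k(x)\,t^k .
\label{eq:series}
\end{equation}
The first term is $\varphi_n=\varsigma\psi_0$, by \eqref{eq:Gexp}. In view of
\eqref{eq:flow}, the corresponding RG beta function is
\begin{equation}
\hat\beta(t)=2t^{2n}-\partial_x^3\hat G(0;t)=\sum_k\beta_kt^k,\qquad
\beta_k=-\varphi_k'''(0)\quad(k>2n).
\label{eq:beta}
\end{equation}
When $m=n=1$, we have $t=|\epsilon|$, and \eqref{eq:series} is the ansatz of
\cite{G10} continued to all orders.

\subsection{Size dependence}
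\label{S:size}

Put $w_N=w(b_N)$, $\eta_N=\eta_0(w_N)$ and
$q=\bar\mu(b_N)=1-e^{-1/N}$. Then $H(w_N)=(1+\eta_N)/q\simeq N$, so
$w_N^m\simeq A/\ln N$. We have $g=\ell(-\ln\bar\mu)$ with
\[
\ell(s)=-\ln[-\ln(1-e^{-s})]=s-\tfrac12e^{-s}+O(e^{-2s}).
\]
Taking $s=-\ln q$ and abbreviating $G(x)=G(x;w_N,\eta_N)$, we obtain
\begin{equation}
\begin{split}
g_N(x)&=\ell\bigl(s+G(x/\ell'(s))\bigr)-\ell(s)
=G(x)+\frac q2\bigl[1-e^{-G(x)}-xG'(x)\bigr]+O(q^2)\\
&=G(x;w_N,\eta_N)+\frac{\psi_-(x)+O(w_N)}{2N}.
\end{split}
\label{eq:gN}
\end{equation}
The first line also continues $g_N$ to complex $x$. Two derivatives at $x=0$
give $\epsilon_N=\eta_N+[1+O(w_N)]/(2N)$. For large $N$ we can therefore
write $\epsilon_N=\varsigma t_N^n$ with $t_N>0$.

It remains to move along the curve $G_0$ from $\eta_N$ to $\epsilon_N$. By
\eqref{eq:Gder} and \eqref{eq:etader}, the derivative along this curve is
$dG_0/d\eta=\psi_+-\chi_++O(t)=\psi_0+O(t)$. The move thus replaces $\psi_-$
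by $\chi_-$ in \eqref{eq:gN}, and we arrive at the following result.

\begin{theorem}
\label{T:exp}
For a parent of analytic type, let $t_N=|\epsilon_N|^{1/n}$ and
$\alpha=Au^m$. Then $t_N^m\simeq\alpha/\ln N$, and
\begin{equation}
g_N(x)=G_0(x;t_N)+\frac{\chi_-(x)+O(t_N)}{2N}.
\label{eq:main}
\end{equation}
In particular, $g_N(x)\sim\hat G(x;t_N)$ and
$d\epsilon_N/d\ln N\sim\hat\beta(t_N)$ to all orders in $t_N$.
\end{theorem}

\section{Convergence of the expansion}
\label{S:conv}

\subsection{Role of the periods}

If all the periods vanish, then $\eta_0=\eta_1=\dots=\eta_m$. This function
is single-valued and bounded near $w=0$, hence holomorphic, and $\hat\eta$ is
its Taylor series. The series $\hat w$, $\hat G$ and $\hat\beta$ then
converge too.

Conversely, if $\hat\eta$ converges, its sum solves \eqref{eq:ode} and is
bounded at every $\infty_j$. It then coincides with every $\eta_j$, and all
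the periods vanish. So a nonzero period makes $\hat\eta$ diverge, and with it
the inverse series $\hat w$. We assume this in the next two subsections.

\subsection{Shape of the high orders}

Write $\hat w=t(1+\hat f)/u$, where $\hat f=\sum_{k\ge1}f_kt^k$ diverges. By
\eqref{eq:U} and \eqref{eq:Gexp},
\begin{equation}
\hat G=G(x;0,\varsigma t^n)+t^nF(x;t,\hat f),\qquad
F(x;0,f)=-\varsigma(1+f)^n\chi_+(x),
\label{eq:F}
\end{equation}
with $F$ holomorphic near $t=f=0$. We show that, at suitable orders, only the
term of $F$ linear in $f$ contributes. For series with regular growth this is
a known principle \cite{Bender,Borinsky}. The argument below uses a classical
majorant \cite{Lax} and needs no regularity.

The numbers
\[
\lambda_k=\max_{2\le j\le k}\bigl(j^2|f_j|\bigr)^{1/(j-1)}
\]
tend to infinity, so the maximum is attained at $j=k$ for infinitely many
$k$. Take such a $k$ and put $\lambda=\lambda_k$, so that
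$|f_k|=\lambda^{k-1}/k^2$. Let $\Theta(y)=\sum_{j\ge1}y^j/j^2$ and
$c=\max(1,|f_1|)$. Up to order $k$, the coefficients of both $t$ and $\hat f$
are bounded in modulus by those of $c\lambda^{-1}\Theta(\lambda t)$. The
coefficients of $\Theta^2$ are bounded by those of $16\,\Theta$, since
$\sum_{i+j=k}(ij)^{-2}\le8\zeta(2)/k^2$. Consequently, in a monomial
$t^i\hat f^j$ of degree $l=i+j\ge1$, the coefficient of $t^k$ has modulus at
most
\begin{equation}
c^l\lambda^{-l}16^{l-1}\frac{\lambda^k}{k^2}
=c\Bigl(\frac{16c}{\lambda}\Bigr)^{l-1}|f_k| .
\end{equation}
There are $l+1$ monomials of degree $l$, and their coefficients in $F$ grow
at most geometrically in $l$. So all the terms with $l\ge2$ together
contribute $O(|f_k|/\lambda)$. The convergent first term of \eqref{eq:F} is
negligible as well, because $|f_k|^{1/k}\to\infty$. Along these orders,
\begin{equation}
\varphi_{k+n}(x)=-\varsigma nf_k\,[\chi_+(x)+o(1)],\qquad
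\beta_{k+n}=-\varsigma nf_k\,[1+o(1)],
\label{eq:late}
\end{equation}
where the second relation follows from the first and \eqref{eq:beta}.

\subsection{Independence of the scheme}

One might hope to remove the divergence by choosing a different expansion
parameter or different norming constants. Suppose, then, that there are a
function $h(x,\tau)$, real analytic near $(0,0)$ with $h(x,0)=x$, and
sequences $a_N'>0$, $b_N'$ and $\tau_N\to0$, such that
\begin{equation}
\mu^N(a_N'x+b_N')=\exp\bigl(-e^{-h(x,\tau_N)}\bigr)
+O\bigl((\ln N)^{-K}\bigr)\quad\text{for every }K,
\label{eq:scheme}
\end{equation}
uniformly for real $x$ near $0$. We show that this is impossible.

Let $x(y)$ be the point at which a distribution takes the value
$\exp(-e^{-y})$. Fix small numbers $0<y_1<y_2<y_3$. The two ratios
\[
\varrho_i=\frac{x(y_i)-x(0)}{x(y_1)-x(0)},\qquad i=2,3,
\]
do not depend on the norming constants. Computed from $h$, they are analytic
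functions of $\tau$. They trace the germ of an analytic plane curve, or a
point, so they satisfy $\Phi(\varrho_2,\varrho_3)=0$ for some holomorphic
germ $\Phi\not\equiv0$. Computed from $G$, they are holomorphic functions
$\varrho_i(w,\eta)$. Put
$\Psi(w,\eta)=\Phi(\varrho_2(w,\eta),\varrho_3(w,\eta))$. By \eqref{eq:gN}
and \eqref{eq:scheme}, $\Psi(w_N,\eta_0(w_N))=O(w_N^K)$ for every $K$.
Hence
\begin{equation}
\Psi\bigl(w,\hat\eta(w)\bigr)=0
\label{eq:Psi}
\end{equation}
as a formal power series.

The function $\Psi$ does not vanish identically. Indeed, by \eqref{eq:Gder},
the Jacobian of $(w,\eta)\mapsto(\varrho_2,\varrho_3)$ is
$U'(w)[J+O(|w|+|\eta|)]$ with a constant $J$. If $J$ were zero, a nontrivial
combination of $\psi_+(y)$, $\chi_+(y)$ and $y$ would vanish at
$0,y_1,y_2,y_3$. But by Rolle's theorem a nonzero combination of $1$, $y$,
$y^2$ and $e^y$ has at most three real zeros. So $J\ne0$, and
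$\Psi\not\equiv0$.

By the convergence part of Puiseux's theorem \cite{BK}, a formal power series
that is a root of a nonzero convergent series in two variables is itself
convergent. Thus \eqref{eq:Psi} contradicts the divergence of $\hat\eta$.
We can now collect the results of this section.

\begin{theorem}
\label{T:conv}
Consider a parent of analytic type with periods $c_0,\dots,c_{m-1}$.

(a) If all the periods vanish, then $\hat\beta$ and $\hat G$ converge for
small $t$, uniformly in $|x|\le X$. The approximation \eqref{eq:scheme}
holds with $h=G_0$ and $\tau_N=t_N$, and its error is $O(1/N)$.

(b) Otherwise there is an infinite sequence of orders $k$ along which
\[
|\beta_k|^{1/k}\to\infty,\qquad \varphi_k(x)/\beta_k\to\chi_+(x).
\]
Thus $\hat\beta$ has zero radius of convergence, and so has $\hat G(x;t)$ at
every real $x\neq0$. No approximation of the form \eqref{eq:scheme} exists.
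\end{theorem}

By \eqref{eq:gN}, an analytic family with \emph{two} parameters always
reproduces the distribution up to $O(1/N)$. The periods are the obstruction
to reducing their number to one.

\subsection{Examples}
\label{S:ex}

\emph{Polynomial potentials.} Let $\rho=Re^{-Q}$ for large $z$, with real
polynomials $R$ and $Q$, and exclude the purely exponential density. Here
$w=1/z$ and $m=d=\deg Q$. If the periods vanish, then $\eta_0$ is holomorphic
at $w=0$. The entire function
\[
S=e^Q\int_z^{\infty}Re^{-Q}=R\,(1+\eta_0)/V'
\]
then has polynomial growth, so it is a polynomial. Conversely, the periods
vanish if $\bar\mu=Se^{-Q}$ with a polynomial $S$. By Liouville's theorem on
integration in finite terms \cite{Rosenlicht}, this is the condition for
$\int Re^{-Q}$ to be elementary. Hence \emph{the RG expansion converges if
and only if the tail is an elementary function}.

The condition reads $R=Q'S-S'$, so it fails for every density proportional to
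$e^{-Q}$ with $d\ge2$. It also fails whenever $\rho=Re^{-Q}$ holds on the
whole real line. In that case $d$ is even, the negative axis leads to
$\infty_{d/2}$, and
\begin{equation}
c_0+\dots+c_{d/2-1}=-\int_{-\infty}^{\infty}\rho\,dz=-1 .
\end{equation}
The expansion then diverges simply because the total probability is not zero.
The lognormal parent diverges for the same reason, since in the variable
$\ln z$ its period $c_0$ is minus the Gaussian integral.

\emph{Generalized gamma densities.} Let $\rho\,dz=Bv^{\nu-1}e^{-v}dv$ for
large $z$, where $v=Az^\delta$, $\nu$ is real, and
$(\delta,\nu)\neq(1,1)$. With $w=z^{-\delta}$ the rank is one, and Hankel's
integral gives
\begin{equation}
c_0=-\frac{2\pi i\,B\,e^{-i\pi\nu}}{\Gamma(1-\nu)} .
\end{equation}
The expansion converges exactly when $\nu$ is a positive integer. For the
length of a standard Gaussian vector, $\nu$ is half the dimension. So the
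expansion converges in even dimensions, including the Rayleigh case, and
diverges in odd ones, including the Maxwell case.

\emph{Generalized exponential tails.} If
$\bar\mu=Bz^{-\theta}e^{-Az^\delta}$ exactly for large $z$, with
$(\delta,\theta)\ne(1,0)$, then $\rho\,dz=-d\bar\mu$ has zero period, and the
analytic manifold exists. The Gaussian has the same leading asymptote as the
member with $\delta=2$, $\theta=1$. The existence of the manifold therefore
cannot be read off from the asymptote that determines the leading
corrections.

\section{Resummation and optimal truncation}
\label{S:sum}

\subsection{Dispersion relation}

Let us compare $G_{j+1}$ and $G_j$ on the ray $\arg t=(2j+1)\pi/m$, where $H$
is exponentially small. Since $\eta_{j+1}(w_{j+1})=\eta_j(w_j)$,
Eq.~\eqref{eq:per} gives
\[
\eta_{j+1}(w_{j+1})-\eta_{j+1}(w_j)=-c_jH(w_j).
\]
As $w_{j+1}-w_j=O(t^2)$, Eq.~\eqref{eq:etader} turns this into
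$U'(w_j)(w_{j+1}-w_j)=c_jH(w_j)[1+O(t)]$. By \eqref{eq:Gder},
\begin{equation}
\Delta_j(x;t)\equiv G_{j+1}-G_j
=c_jH(w_j(t))\,\bigl[\chi_+(x)+O(t)\bigr].
\label{eq:jump}
\end{equation}
For any $\alpha'<\alpha$, this jump is $O(e^{-\alpha'|t|^{-m}})$ on the ray.

The $m$ rays cut a small disc $|t|\le r$ into sectors, on which
$G_0,\dots,G_{m-1}$ are holomorphic and bounded. Let $\tilde G$ be the
function equal to $G_j$ on the $j$th sector. Adding Cauchy's formulas for all
the sectors, we find, for $|t|<r$ and $|\arg t|<\pi/m$,
\begin{equation}
G_0(x;t)=\frac1{2\pi i}\oint_{|\tau|=r}\frac{\tilde G(x;\tau)}{\tau-t}\,d\tau
+\frac1{2\pi i}\sum_{j=0}^{m-1}\int_0^{re^{i(2j+1)\pi/m}}
\frac{\Delta_j(x;\tau)}{\tau-t}\,d\tau .
\label{eq:disp}
\end{equation}
Expand $1/(\tau-t)$ in powers of $t$. Then $\varphi_k$ is given by the same
integrals with the kernel $\tau^{-k-1}$. For $K>n$, the remainder
\begin{equation}
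\mathcal R_K(x;t)=G_0(x;t)-x-\sum_{k<K}\varphi_k(x)t^k
\end{equation}
is given by them with the kernel $(t/\tau)^K/(\tau-t)$.

If $|t|\le r/2$ and $|\arg t|\le3\pi/(4m)$, then $|\tau|/|\tau-t|$ is bounded
on the contours. It follows that
\begin{equation}
|\mathcal R_K(x;t)|\le \text{const}\times|t|^K
\bigl[r^{-K}+\Gamma(K/m)\,\alpha'^{-K/m}\bigr],
\label{eq:gev}
\end{equation}
with a constant independent of $K$ and $t$. Watson's theorem \cite{Balser}
states that a holomorphic function whose remainders are bounded by
$\text{const}^K\,\Gamma(1+K/m)|t|^K$, in a sector of opening greater than
$\pi/m$, is the Borel sum of order $m$ of its expansion in the bisecting
direction. It applies here, since the opening is $3\pi/(2m)$.

Finally, take $t=t_N$ and $K=\lfloor m\ln N\rfloor$. By Stirling's formula,
the bound \eqref{eq:gev} becomes $N^{-1+\ln(\alpha/\alpha')+o(1)}$. Letting
$\alpha'\to\alpha$ and using \eqref{eq:main}, we obtain the following.

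\begin{theorem}
\label{T:borel}
For a parent of analytic type and rank $m$, the series $\hat G$ is Borel
summable of order $m$ along $t>0$, with sum $G_0$. That is, for small $t>0$,
\[
G_0(x;t)=x+\int_0^\infty e^{-v}\,\mathcal B(x;tv^{1/m})\,dv,\qquad
\mathcal B(x;\zeta)=\sum_{k\ge n}
\frac{\varphi_k(x)\,\zeta^k}{\Gamma(1+k/m)},
\]
where $\mathcal B$ is continued analytically along $\zeta>0$. The sum misses
only the $1/N$ term of \eqref{eq:main}. The series truncated at
$K=\lfloor m\ln N\rfloor$ approximates $g_N$ with an error of at most
$N^{-1+o(1)}$.
\end{theorem}

\subsection{Parents of rank one}

For $m=1$ the estimates can be made exact. Integration of \eqref{eq:class}
gives $L=A/w-\sigma\ln w$ plus a holomorphic function, with a real constant
$\sigma$. For a tail with the asymptote $Bz^{-\theta}e^{-Az^\delta}$ and
$w=z^{-\delta}$, one has $\sigma=\theta/\delta$. Substituting $w_0(t)$, we get
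\begin{equation}
H(w_0(t))=C\,t^{-\sigma}e^{\alpha/t}[1+O(t)],\qquad\text{and so}\qquad
N\simeq C\,t_N^{-\sigma}e^{\alpha/t_N},
\label{eq:C}
\end{equation}
with a constant $C>0$. Assume $c_0\neq0$ and define
\begin{equation}
\kappa=c_0\,e^{-i\pi\sigma}/(2\pi i).
\end{equation}
On the only ray, $\tau=ye^{i\pi}$, Eq.~\eqref{eq:jump} reads
$\Delta_0=2\pi i\,\kappa C\,y^{-\sigma}e^{-\alpha/y}[\chi_++O(y)]$. The
circle contributes $O(r^{-k})$ to $\varphi_k$. Hence \eqref{eq:disp} yields
\begin{equation}
\varphi_k(x)=(-1)^k\,\kappa C\,\frac{\Gamma(k+\sigma)}{\alpha^{k+\sigma}}
\Bigl[\chi_+(x)+O\Bigl(\frac1k\Bigr)\Bigr].
\label{eq:large}
\end{equation}
In particular, $\kappa$ is real.

For the remainder put $v=\alpha/t$ and substitute $y=\alpha/s$. For
$0<t\le r/2$ we find
\[
\mathcal R_K=(-1)^K\kappa C\alpha^{-\sigma}v^{-K}
\int_{\alpha/r}^\infty s^{K+\sigma-1}e^{-s}\,
\frac{\chi_++O(1/s)}{1+s/v}\,ds+O\bigl((t/r)^K\bigr).
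\]
The weight $s^{K+\sigma-1}e^{-s}$ concentrates at $s\simeq K$, and
$(1+K/v)/(1+s/v)$ lies between $1$ and $K/s$. Therefore, as $K\to\infty$ and
uniformly in $t$,
\begin{equation}
\mathcal R_K=(-1)^K\kappa C\alpha^{-\sigma}\,T_K\,[\chi_++o(1)],\qquad
T_K=\frac{\Gamma(K+\sigma)\,v^{-K}}{1+K/v}.
\label{eq:TK}
\end{equation}
The ratio $T_{K+1}/T_K=(K+\sigma)(v+K)/[v(v+K+1)]$ shows that $T_K$ is
smallest at $K=v+O(1)$. For $K=v+o(\sqrt v)$, Stirling's formula gives
\[
T_K\simeq\sqrt{\pi/2}\;v^{\sigma-1/2}e^{-v}.
\]
At $t=t_N$, Eq.~\eqref{eq:C} gives $v=\ln N+O(\ln\ln N)$ and
$e^{-v}\simeq C\alpha^{-\sigma}v^\sigma/N$. Together with \eqref{eq:main},
this determines the error for $K=\ln N+O(1)$.

No other truncation does better by more than a constant factor. Indeed,
$\chi_+$ and $\chi_-$ are linearly independent on $[-X,X]$. So for $K$ larger
than some fixed $K_0$, Eqs.~\eqref{eq:main} and \eqref{eq:TK} bound the
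maximal error from below by a constant times $T_K+1/N$. For $K\le K_0$ the
error has the order of the first omitted term that is not identically zero.
Such a term exists by \eqref{eq:large}, and it is only a power of $1/\ln N$.
This completes the proof of the last theorem.

\begin{theorem}
\label{T:one}
For a parent of analytic type with rank one and $c_0\ne0$, the large orders
are given by \eqref{eq:large}. For $K=\ln N+O(1)$,
\begin{equation}
g_N(x)-x-\sum_{k<K}\varphi_k(x)t_N^k
=(-1)^K\sqrt{\frac\pi2}\,\frac{\kappa C^2}{\alpha^{2\sigma}}\,
\frac{(\ln N)^{2\sigma-1/2}}{N}\,[\chi_+(x)+o(1)]
+\frac{\chi_-(x)+o(1)}{2N}.
\label{eq:opt}
\end{equation}
The maximum of the modulus of the left side over $[-X,X]$, minimized over all
$K$, lies for large $N$ between two positive constant multiples of
$[1+(\ln N)^{2\sigma-1/2}]/N$.
\end{theorem}

The unstable eigenfunction thus dominates the smallest attainable error when
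$\sigma>1/4$, and the stable one dominates when $\sigma<1/4$.

\subsection{The Gaussian parent}

For $\rho=e^{-z^2/2}/\sqrt{2\pi}$ we take $w=z^{-2}$. Then $m=n=1$, $U=w$,
$t=-\epsilon$, and
\[
\hat\eta=\sum_{k\ge1}(-1)^k(2k-1)!!\,w^k .
\]
Equations \eqref{eq:G} and \eqref{eq:beta} give
$\hat\beta=(1+\epsilon)[\epsilon+(1+\epsilon)\hat w]$, that is,
\begin{equation}
\frac{d\epsilon}{d\ln N}\sim2\epsilon^2+2\epsilon^3+12\epsilon^4
+108\epsilon^5+1248\epsilon^6+\dots
\end{equation}
The first term is the one found in \cite{G10}. From $1/t=z^2+3+O(z^{-2})$ and
$N\simeq\sqrt{2\pi}\,ze^{z^2/2}$ we read off $\alpha=\sigma=1/2$ and
$C=\sqrt{2\pi}\,e^{-3/2}$. The period is $c_0=-1$, so $\kappa=1/(2\pi)$.
By \eqref{eq:large}, the term of order $k$ in $g_N$ behaves for large $k$ as
\begin{equation}
e^{-3/2}\,(2k-1)!!\;\epsilon_N^k
\Bigl[1+x+\frac{x^2}{2}-e^x+O\Bigl(\frac1k\Bigr)\Bigr].
\end{equation}
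Since $\epsilon_N<0$, these terms alternate in sign. Truncation at
$K=\ln N+O(1)$ leaves the error
\begin{equation}
(-1)^K\,\frac{\sqrt{2\pi\ln N}}{e^3\,N}
\Bigl[1+x+\frac{x^2}{2}-e^x+o(1)\Bigr],
\end{equation}
and no truncation improves on this order. Borel summation removes this term
and leaves $\chi_-(x)/(2N)$.

\section{Conclusion and outlook}
\label{S:end}

For parents of analytic type we have determined when the marginal RG
trajectory is attracted to an analytic manifold. The obstruction is a finite
set of periods, and for the Gaussian it is the total probability. When the
obstruction is present, the expansion remains useful well beyond its first
terms, since truncation reaches the accuracy $N^{-1+o(1)}$. Three
eigenfunctions take part in the description. The marginal one gives the
leading correction. The stable one, with $\gamma'=-1$, gives the term that
the Borel sum misses. The unstable one, with $\gamma'=1$, gives the shape of
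the high orders.

For rank $m>1$ we have proved the limiting shape only along a subsequence of
orders, and only an upper bound on the optimal truncation error. Several
periods can interfere in \eqref{eq:disp}, and a saddle point analysis would
be needed to resolve them. All our estimates concern bounded intervals of the
scaled variable and do not cover the far tails.

Another direction is to relax the assumption \eqref{eq:class}. For sums and
products of independent variables, the density itself often has a divergent
asymptotic series. The high orders may then select other eigenfunctions, so
that the expansion could be used to detect subleading exponentials in the
parent tail.

\begin{thebibliography}{99}

\bibitem{FT} R. A. Fisher and L. H. C. Tippett,
Proc. Cambridge Philos. Soc. \textbf{24}, 180 (1928).

\bibitem{Hall} P. Hall, J. Appl. Probab. \textbf{16}, 433 (1979).

\bibitem{Cohen} J. P. Cohen, Adv. Appl. Probab. \textbf{14}, 324 (1982).

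\bibitem{dHR} L. de Haan and S. Resnick, Ann. Probab. \textbf{24}, 97 (1996).

\bibitem{Nair} K. A. Nair, Ann. Probab. \textbf{9}, 150 (1981).

\bibitem{ZBK} L. Zarfaty, E. Barkai, and D. A. Kessler,
J. Phys. A \textbf{54}, 315205 (2021).

\bibitem{Shekhawat} A. Shekhawat, \emph{Improving extreme value statistics},
arXiv:1406.3372.

\bibitem{G08} G. Gy\"orgyi, N. R. Moloney, K. Ozog\'any, and Z. R\'acz,
Phys. Rev. Lett. \textbf{100}, 210601 (2008); arXiv:0712.3993.

\bibitem{G10} G. Gy\"orgyi, N. R. Moloney, K. Ozog\'any, Z. R\'acz, and
M. Droz, Phys. Rev. E \textbf{81}, 041135 (2010); arXiv:1004.0642.

\bibitem{BG} E. Bertin and G. Gy\"orgyi,
J. Stat. Mech. (2010) P08022; arXiv:1006.5625.

\bibitem{Calvo} I. Calvo, J. C. Cuch\'{\i}, J. G. Esteve, and F. Falceto,
\emph{Extreme value distributions and renormalization group},
arXiv:1109.5841.

\bibitem{BW} C. M. Bender and T. T. Wu, Phys. Rev. D \textbf{7}, 1620 (1973).

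\bibitem{Balser} W. Balser, \emph{Formal Power Series and Linear Systems of
Meromorphic Ordinary Differential Equations} (Springer, New York, 2000).

\bibitem{MR} J. Martinet and J.-P. Ramis,
Publ. Math. IH\'ES \textbf{55}, 63 (1982).

\bibitem{Dingle} R. B. Dingle, \emph{Asymptotic Expansions: Their Derivation
and Interpretation} (Academic Press, London, 1973).

\bibitem{Bender} E. A. Bender, J. London Math. Soc. (2) \textbf{9}, 451 (1975).

\bibitem{Borinsky} M. Borinsky,
Electron. J. Combin. \textbf{25}, P4.1 (2018).

\bibitem{Lax} P. D. Lax, Commun. Pure Appl. Math. \textbf{6}, 231 (1953).

\bibitem{BK} E. Brieskorn and H. Kn\"orrer, \emph{Plane Algebraic Curves}
(Birkh\"auser, Basel, 1986).

\bibitem{Rosenlicht} M. Rosenlicht,
Amer. Math. Monthly \textbf{79}, 963 (1972).

\end{thebibliography}

\end{document}
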